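# Exact maximum generalised flows in $m^{15/8+o(1)}\log B$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an exact maximum generalised flow in a network with $m$ arcs whose capacities (all finite), gain factors and supplies are ratios of integers not exceeding $B$. We give a deterministic algorithm which uses $m^{15/8+o(1)}\log B$ arithmetic operations and comparisons. Nothing is assumed about the structure of the network or the gains of its paths and cycles. Earlier exact algorithms include Radzik's, with the bound $\tilde O(m^2n\log B)$ for $n$ nodes, and Olver and Végh's, with the bound $\tilde O(m^3)$.

## 1 Introduction

In a network with gains, an arc $e$ delivers $\gamma(e)$ units for every unit sent into it. The nodes hold supplies and the arcs have capacities. The maximum generalised flow problem asks how to bring as much as possible to a sink. We write $n$ and $m$ for the numbers of nodes and arcs, and $B$ for the largest numerator or denominator in the input.

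Interior-point methods give one family of algorithms. Kapoor and Vaidya's method finds an exact solution in $\tilde O(m^{1.5}n^2\log B)$ time [1]. Later methods find solutions with error $\epsilon$. Up to factors polylogarithmic in $mB/\epsilon$, they take $mn+n^{2.5}$ time for general linear programs [2], and $m+n^{1.5}$ time for generalised flows [3]. Rounding to an exact flow needs $\log(1/\epsilon)$ of order $n\log B$ or more. This route therefore gives nothing below $nm\log B$, even if each bit of accuracy takes linear time.

Polynomial combinatorial algorithms begin with Goldberg, Plotkin and Tardos [4]. Goldfarb, Jin and Orlin [5] obtained the bound $\tilde O(m^3\log B)$. Radzik [6] lowered it to $\tilde O(m^2n\log B)$ by contracting arcs and by-passing nodes. Végh [7] gave the first strongly polynomial algorithm. Olver and Végh [8] improved it to $\tilde O(m^3)$ for capacitated networks and $\tilde O(m^2n)$ for uncapacitated ones.

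We prove the bound $m^{15/8+o(1)}\log B$. For $m\le n^2$ it is smaller by a polynomial factor than each weakly polynomial exact bound above. It is smaller than the $\tilde O(m^3)$ bound whenever $\log B\le m^{9/8-\epsilon}$. As in [5, 6, 8], time means the number of arithmetic operations and comparisons, not the number of bit operations.

Our algorithm raises node labels through $O(m\log B)$ binary scales. It pays only for the arcs whose end labels actually grow. Each node leaves the computation after about $m^{7/8}\log B$ doublings of its label, because it is by-passed or joins one of very few large components. Contracting, by-passing, and the observation that a small component cannot have a tiny non-zero supply come from Radzik [6]. The use of ordinary flows with costs $-\log\gamma$ goes back to Truemper [9].

We also use a counterpart of Radzik's observation for cycles: a short cycle with gain very close to 1 has gain exactly 1. It lets us resolve all near-ties between paths quickly, which must be done before any arc is contracted.

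## 2 Definitions

The input has a sink $t$, gain factors $\gamma(e)>0$, finite capacities $u(e)$ and supplies $\delta(v)\ge0$. A flow satisfies $0\le f\le u$ and has net outflow at most $\delta(v)$ at each $v\ne t$. We maximise the net inflow to $t$.

Let $\ell=\lceil\log B\rceil$, with logarithms to base 2. We may assume that $m$ is large, $n=O(m)$ and $B\ge m$. We may also assume $\ell\le m^2$, since otherwise [8] meets our bound.

We work with *uncapacitated* networks, whose supplies $b(v)$ may have either sign. The *excess* of a flow $x\ge0$ at $v$ is
$$ex(v)=b(v)+\sum_{e\text{ into }v}\gamma(e)x(e)-\sum_{e\text{ out of }v}x(e).$$
The flow is *feasible* if $ex(v)\ge0$ for $v\ne t$. The objective is $ex(t)$.

A *labeling* is a positive vector $y$; we do not fix $y(t)$. For $e=(v,w)$ let $\gamma_y(e)=\gamma(e)y(w)/y(v)$. The labeling is *valid* if $\gamma_y\le1$, and $e$ is *tight* if $\gamma_y(e)=1$. Coordinatewise minima and maxima of valid labelings are valid.

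The *worth* of an amount $a$ at $v$ is $ay(v)$. Flow on an arc is valued at its tail. For every vector $y$,
$$\sum_v ex(v)y(v)=b\cdot y-\mathrm{err}(x,y),\quad\text{where}\quad \mathrm{err}(x,y)=\sum_{e=(v,w)}x(e)\big(y(v)-\gamma(e)y(w)\big).\tag{1}$$
A pair $(x,y)$ is *exact* if $y$ is valid and $x$ uses only tight arcs. It is *optimal* if also $ex(v)=0$ for all $v\ne t$. In that case (1) shows that $x$ is a maximum flow.

**The initial network.** Replace each input arc $e=(v,w)$ by a node with supply $u(e)$, an arc from it to $w$ with gain $\gamma(e)$, and an arc from it to $v$ with gain 1. Subtract $u(e)$ from the supply of $v$. The flow on the first arc represents $f(e)$.

Give label $2^{-\ell}$ to the new nodes, $2^{-\Lambda-2\ell}$ to $t$, and $2^{-2\ell}$ to the other nodes. For every $v\ne t$ add two *special* arcs: a tight arc $(t,v)$, and an arc $(v,t)$ with gain $2^{-\Lambda}$. Call the result $G$. The labeling is valid. Sending flow on the arcs $(t,v)$ gives an exact pair in which every excess outside $t$ has worth 1.

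If flow on special arcs is measured at the end other than $t$, then $\Lambda$ occurs only in the objective. The constraint matrix has at most two non-zeros per column. By Cramer's rule, each vertex and extreme ray has numerators and a common denominator bounded by $B^{O(m)}$. So for a suitable $\Lambda=\Theta(m\ell)$, the optimal flows of $G$ first avoid the special arcs $(t,v)$, and subject to this maximise the original objective. It therefore suffices to solve $G$.

**Precision.** We write poly for $m^{O(1)}$. Let $\rho$ be $m^{-c}$ rounded down to a power of 4, and let $\kappa=\sqrt\rho$. The large constant $c$ is chosen last. In the expressions $\mathrm{poly}\cdot\rho$ and $\mathrm{poly}\cdot\kappa$, and in the number of steps of the algorithm, the exponents do not depend on $c$. A quantity bounded by $\mathrm{poly}\cdot\kappa$ is *negligible*. A sum of such quantities over the whole computation is again negligible.

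A pair is *fitting* if $y$ is valid, $\gamma_y(e)>1/(1+\rho)$ whenever $x(e)>0$, and $\mathrm{err}(x,y)\le\mathrm{poly}\cdot\rho$.

**Ordinary flows.** In a network with costs and no gains, potentials $p$ give reduced costs $r(v,w)=c(v,w)+p(v)-p(w)$. We use four known deterministic results on graphs with $s$ arcs.

* **(T1)** A minimum-cost flow with integer data bounded by $U$ can be found in $s^{1+o(1)}\log^2U$ time [10]. One more call finds a shortest-path tree of the residual graph, and hence optimal potentials.
* **(T2)** The directed cycles of a flow can be cancelled in $O(s\log s)$ time [11].
* **(T3)** For a given order of arc insertions, the whole history of strong components can be found in $O(s\log s)$ time [12].
* **(T4)** The min-ratio cycle solver of [13] maintains a flow $f$ under insertions of edges and changes of their lengths $l>0$ and gradients $g$, all of quasi-polynomial range. It has a quality $\chi=s^{-o(1)}$ and takes parameters $q,\epsilon=s^{-o(1)}$. A call either certifies that $g\cdot\Delta\ge-q\|l\Delta\|_1$ for all circulations $\Delta$, or adds to $f$ a circulation with $g\cdot\Delta=-\chi q\epsilon$ and $\|l\Delta\|_1\le\epsilon$. The solver reports $f(e)$ whenever it has changed by $\epsilon/l(e)$ since the last report. The amortised time and number of reports per operation are $s^{o(1)}$.

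## 3 An underlying label-raising algorithm

Our main result is the following.

**Theorem 1.** *An exact maximum generalised flow in a network with finite capacities can be computed deterministically with $m^{15/8+o(1)}\log B$ arithmetic operations and comparisons.*

We prove it in Section 4 by running the next algorithm on a sequence of reduced networks. Let $\omega(v)=\max\{1,\deg v\}$, and call $\sum_{v\in S}\omega(v)$ the *volume* of $S$. Let $X$ denote the total worth of the excesses outside $t$.

**Theorem 2.** *Let $(x_0,y_0)$ be an exact pair in an uncapacitated network of size $O(m)$. Suppose that every excess outside $t$ has worth $\Omega(1/m)$, that their total is $X_0\le m^5$, and that $\sqrt m\le W\le m^3$. We can compute a fitting pair $(x,y)$ in which all these excesses have worth at least 2, with the following properties. Put $g(v)=\log(y(v)/y_0(v))$ and $\Psi=\sum_v\omega(v)g(v)$.*

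1. *No label decreases by more than a negligible fraction. Also $g(t)\ge W/3$, and $g(v)\le\min\{W-1,\ g(t)+O(\log m)\}$ for all $v$.*
2. *For some $J\ge0$, the time is $m^{o(1)}(m+J)$ and $X\le X_0-J+\tilde O(m+\Psi)$.*

We need two subroutines for ordinary flows, proven in Section 6.

**Lemma 1.** *Consider a minimum-cost flow problem of size $O(m)$ in which a root serves demands totalling $D$. Costs are non-negative integers, capacities and demands are multiples of $\rho$, and all finite data are at most poly. Every node $v$ has $O(\omega(v))$ incoming arcs, including an uncapacitated one from the root. Every node outside a given set of volume $V_0$ has no demand, and has an arc from the root with cost 0 and capacity at least $\omega(v)$. Then an acyclic optimal flow and optimal integer potentials $p\ge0$, zero at the root, can be found in $m^{o(1)}(1+D+V_0)$ time.*

**Lemma 2.** *In a strongly connected uncapacitated ordinary network with $s=O(m)$ arcs, let a flow $z\ge0$ and reduced costs $r\ge0$ satisfy $z\cdot r\le\Gamma$. In $s\,m^{o(1)}$ time we can change $z$ by a circulation and $r$ by potentials, keeping both non-negative, so that $z\cdot r\le0.9\,\Gamma$.*

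**Raising labels locally.** In the next lemma each node must keep an excess $h(v)$, and asks for $d(v)$ more.

**Lemma 3.** *Let $(x,y)$ be fitting, let $h,d\ge0$, and let $1+\eta$ be a power of $1+\rho$ with $\kappa\le\eta\le1/8$. Suppose there is a fitting pair $(x^\circ,y^\circ)$ with $ex^\circ\ge h$ and $y\le y^\circ\le(1+\eta)y$, with equality on the right wherever $d>0$. Let $D\le\mathrm{poly}$ be the total worth of $(h+d-ex)^+$. Let $V_0$ be the volume of the given set of nodes at which $ex-h-d$ has worth below $2\omega$.*

*In $m^{o(1)}(1+D+V_0)$ time we can find a fitting pair $(x',y')$ with $y\le y'\le(1+\eta)^2y$ such that, up to negligible worth:*

* *(a) $ex'\ge h$, and $ex'(v)\ge h(v)+d(v)$ if $y'(v)<(1+\eta)y(v)$;*
* *(b) $ex'(v)\le h(v)+d(v)$ if $y'(v)>y(v)$;*
* *(c) the decreases of the excesses have total worth $O(D)$.*

*The term of an arc $(v,w)$ in* err *grows by at most the factor $y'(v)/y(v)$, plus $O(\rho(D+1))$.*

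*Proof.* Node $v$ starts with the *deficit* $(h+d-ex)^+$ and three *offers*:

* its surplus $(ex-h-d)^+$, at price $y(v)$;
* the amount $d(v)$, at price $(1+\eta)y(v)$;
* an unlimited emergency amount, at price $(1+\eta)^2y(v)$.

Using one of the last two offers means accepting an excess below $h+d$. We maintain that offers priced below the current label are exhausted and offers priced above it are unused.

In one round, each node first covers its deficit from its own surplus as far as possible. We then form an ordinary problem, with amounts measured by current worth and $y$ denoting the current labels. The demands are the deficits. Arc $e$ has cost $\lfloor-\log_{1+\rho}\gamma_y(e)\rfloor$, and is omitted if $\gamma_y(e)<1/2$. Flow on $e$ can be withdrawn at cost 0. An unexhausted offer at $v$ is a root arc of cost $\log_{1+\rho}(\text{price}/y(v))$. Capacities are capped just above the total demand. Capacities and demands are rounded down to multiples of $\rho$.

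Solve this problem by Lemma 1, apply the flow to $x$, and multiply each $y(v)$ by $(1+\rho)^{p(v)}$. By complementary slackness the labels remain valid, and an arc receiving flow has $\gamma_y>1/(1+\rho)$. An arc which had flow either keeps its value of $\gamma_y$ or is emptied. Offers now priced below the label are exhausted. Rounding may leave worth $O(\rho)$ on an emptied arc or an exhausted offer, and we discard it. This proves the claim about err.

Let $D'$ be the total demand of the round. The flow costs no more than the use of emergency offers would. So the losses on arcs leave new deficits of total worth at most $2\eta(1+\eta)^2D'+\mathrm{poly}\cdot\rho\le D'/3+\mathrm{poly}\cdot\rho$. After $O(\log m)$ rounds, the remaining deficits and all rounding errors total $\mathrm{poly}\cdot\rho$.

Offers of worth $O(D)$ are used in all, which gives (c). It also shows that the nodes with surplus worth below $\omega$ always have volume $V_0+O(D+1)$, which gives the time bound. The invariant gives (b). It gives (a) too, once we show that the emergency amounts $a(v)$ used are negligible.

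Let $w=(y'-y^\circ)^+$. Where $w>0$, the first two offers are exhausted, so $ex'=h-a$ up to rounding. Where $a>0$, we have $w\ge\eta y$ for the initial labels $y$. Hence
$$\sum_v\big(ex^\circ(v)-ex'(v)\big)w(v)\ \ge\ \eta\sum_v a(v)y(v)-\mathrm{poly}\cdot\rho .$$
By (1), the left side equals $\mathrm{err}(x',w)-\mathrm{err}(x^\circ,w)$. Now $w=y'-\min(y',y^\circ)=\max(y',y^\circ)-y^\circ$, and the minimum and maximum are valid. So the left side is at most $\mathrm{err}(x',y')+\mathrm{err}(x^\circ,y^\circ)\le\mathrm{poly}\cdot\rho$. Dividing by $\eta\ge\kappa$ completes the proof. ∎

The error of an arc grows with its labels, so it has to be reduced again wherever labels have grown.

**Procedure** STEP$(\beta)$ moves the excesses towards worth at least $\beta\omega$.

1. Apply Lemma 3 with $1/9\le\eta\le1/8$, $h=\min\{ex,\beta\omega/y\}$ and $d=\min\{\eta h,\ \beta\omega/y-h\}$. The pair $(x,(1+\eta)y)$ satisfies its hypothesis. Call the result $(x^\circ,y^\circ)$.
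2. Find an interval $(a,a+3\kappa)$, with $0\le a=O(m\kappa)$, containing none of the values $\ln(y^\circ(v)/y(v))$. Let $R$ be the set of nodes whose value exceeds $a$.
3. Form an ordinary network on $R$ with costs $(1-2\kappa)\sigma$, where $\sigma=1-\gamma_{y^\circ}$. Join a root to each node, in both directions, at cost $\kappa$. Start from the worths of $x^\circ$ and zero potentials, and apply Lemma 2 $O(\log m)$ times, until $z\cdot r\le\rho^2$. Inside $R$ put $x(v,w)=z(v,w)/y^\circ(v)$ and $y=(1-\kappa+p)y^\circ$, where $p$ is zero at the root.
4. Delete the flow on arcs entering $R$ and on arcs with $\gamma_y\le1/(1+\rho)$. Apply Lemma 3 with $h=\min\{ex^\circ,\beta\omega/y^\circ\}$, $d=0$ and $\eta=\Theta(\kappa)$. The pair $(x^\circ,y^\circ)$ satisfies its hypothesis.

Let $D$ and $V_0$ be the parameters of line 1. By (b) and (c), $R$ has volume $V_0+O(D+1)$. An arc leaving $R$ has $\gamma_{y^\circ}\le e^{-3\kappa}$. It therefore carries no flow, and it stays valid in line 3 because $|p|\le\kappa$.

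An arc entering $R$ had $\gamma_y\le e^{-3\kappa}$ before line 1, so it carried no flow then. Sum the changes of excess outside $R$, valued at the old labels. This shows that the flow entering $R$ has worth at most the total decrease of these excesses plus the old error. So its worth is $O(D)$, up to a negligible term.

Inside $R$, line 3 gives
$$\frac{y(v)-\gamma(v,w)y(w)}{y^\circ(v)}=r(v,w)+\sigma(v,w)\big(\kappa+p(w)\big)\in[\,r,\ r+2\kappa\sigma\,].$$
The cost of $z$ is at most $\mathrm{err}(x^\circ,y^\circ)+\rho^2$. So $y$ is valid, the root arcs carry negligible flow, and the error inside $R$ falls to $O(\rho^2+\kappa\,\mathrm{err}(x^\circ,y^\circ))$. In particular, the flow deleted inside $R$ in line 4 is negligible. Line 4 therefore has deficits $O(D)$, up to a negligible term.

Outside $R$, labels grow by a factor $1+O(m\kappa)$. One STEP thus multiplies err by at most $1+O(m\kappa)$ and adds $O(m\rho(D+1))$. Hence err stays below $\mathrm{poly}\cdot\rho$ throughout the computation.

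To summarise, STEP takes $m^{o(1)}(1+D+V_0)$ time and has the following effects, up to negligible terms.

* **(S1)** An excess of worth $a$ gets worth at least $\min\{\beta\omega,\ 10a/9\}$.
* **(S2)** The decreases in the worths of the excesses total $O(D)$.
* **(S3)** The total worth of all excesses grows by at most $O(\beta)\sum_v\omega(v)\log(y_{\rm new}(v)/y_{\rm old}(v))$.

For (S3), note that by (1) the total does not grow when valued at the old labels. By (b), a node whose label grew in line 1 has excess worth $O(\beta\omega)$.

**Proof of Theorem 2.** We treat $t$ like any other node, and change $b(t)$ so that its excess has worth 1. A *tick* lowers $b(t)$ by worth 1.

Let $L=2^{\lceil\sqrt{\log m}\rceil}$, let $k$ be least with $L^k\ge m$, and let $\beta_i=3(i+1)$. A *refill of level $i$* consists of $O(\log m)$ calls of STEP$(\beta_i)$. By (S1), it brings every excess to worth at least $\beta_i\omega$, up to a negligible term.

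We begin with a refill of level $k$. After tick number $j$ we perform a refill of the largest level $i\le k$ such that $L^i$ divides $j$. We stop after the first refill at which some $g(v)$ reaches $W/2$. Let $J$ be the number of ticks. By (S3), $X\le X_0-J+\tilde O(m+\Psi)$ at all times. In particular the process stops, and $X$ and $J$ are at most poly.

Let the *shortage of level $i$* be $\sum_v(\beta_i\omega(v)-ex(v)y(v))^+$, and let $a_i$ be its maximum after the first refill. Between consecutive refills of level at least $i$ there are $L^i$ ticks, and at most $L^{i-i'}$ refills of each level $i'<i$. A STEP of level $i'$ has $D\le a_{i'}$, so (S2) gives
$$a_i\le 2L^i+O(\log m)\sum_{i'<i}L^{i-i'}a_{i'} .$$
Therefore $a_i\le(\log m)^{O(k)}L^i=m^{o(1)}L^i$.

For $i<k$, each node counted in $V_0$ contributes $\Omega(\omega(v))$ to the shortage of level $i+1$. So $V_0=O(a_{i+1})$. We keep the nodes in buckets by excess worth divided by $\omega$, so that these nodes can be listed. A refill of level $i<k$ then takes $m^{o(1)}L^{i+1}$ time, and a refill of level $k$ takes $m^{1+o(1)}$ time. The total is $m^{o(1)}(m+J)$.

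It remains to compare $g(v)$ with $g(t)$. Restore $b(t)$. Equation (1) for the labeling $y_0$ gives $(ex(t)-ex_0(t))y_0(t)\le X_0$. Equation (1) for $y$ then gives
$$\sum_{v\ne t}ex_0(v)y(v)\le X+\mathrm{err}(x,y)+X_0\,2^{g(t)} .$$
Thus $g(v)\le g(t)+O(\log m)$. One refill adds $O(\log m)$ to any $g(v)$, so the stopping rule gives the rest of property 1. ∎

## 4 Reducing the size of the network

Let $K=\lceil m^{1/8}\rceil$, $A=\lceil m\ell/K\rceil$ and $W=\lceil m\ell/K^3\rceil$.

**Contracting heavy arcs.** Given an exact pair with a feasible flow, call an arc *heavy* if its flow has worth greater than $X$. We contract a spanning forest $F$ of the heavy arcs. Each tree becomes one node. Amounts there are expressed in the units of one of its members, which is $t$ if present, using the gains of tree paths. The next lemma is the abundant-arc argument of [8], made constructive.

**Lemma 4.** *An optimal pair of the contracted network gives an optimal pair of the uncontracted network in $\tilde O(m)$ time.*

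*Proof.* Extend the optimal pair $(x^*,y^*)$ so that $F$ is tight and all excesses outside $t$ are zero. Only the flows on $F$ may be negative.

Orient each arc according to the sign of $x^*-x$. Forward arcs are tight for $y^*$, and backward arcs are tight for $y$. A directed cycle therefore has gain at least 1, by $y^*$, and at most 1, by $y$. So all its arcs are tight for both labelings. Cancel all such cycles by (T2). This moves $x^*$ towards $x$, preserves its excesses, and keeps it on arcs tight for $y^*$.

The remaining difference decomposes into paths carrying the excesses of $x$ to $t$. Worth under $y$ does not increase along these paths. The difference thus has worth at most $X$ on each arc, so $x^*$ is positive on $F$. ∎

We call the nodes of the current contracted network *components*. Their labels determine labels of all nodes of $G$, with the contracted arcs tight. The *age* of a node $v$ of $G$ is $\log y(v)$.

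Between stages we keep an exact pair in which every excess outside $t$ has worth $\Omega(1/m)$, and $X$ and all arc flows have worth at most $m^5$. Every supply outside $t$ then has absolute worth at most poly. The initial pair has these properties.

Let the *weight* of a component be its number of nodes plus the number of input fractions occurring in their supplies. The weights total $O(m)$.

**Lemma 5** (after [6]). *If a component of weight $s$ does not contain $t$ and has non-zero supply, then all its nodes have age $O(s\ell)$.*

*Proof.* In the units of any of its nodes $v$, the supply is a fraction with denominator at most $B^{s}$. So its absolute worth is at least $B^{-s}y(v)$, and this is at most poly. ∎

**By-passing old components.** Given a threshold $\theta\in[A,2A]$, we use the following terms.

* A component is *old* if it does not contain $t$, has zero supply, and all its nodes have age above $\theta$.
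* A *terminal* is a component which is not old and contains $t$ or a node of age above $\theta-\ell$.
* The *band* is the set of nodes of $G$ with age in $[\theta-W-\ell,\ \theta]$.

By Lemma 5, $O(K)$ terminals have non-zero supply. The ages in a component $C$ not containing $t$ span at most $|C|\ell$. If $C$ has zero supply, it is therefore a terminal only for thresholds in an interval of length $O(|C|\ell)$. Averaging over the multiples of $\ell$ in $[A,2A]$ gives a threshold with $O(K)$ terminals and $O(mW/A)=O(m/K^2)$ band nodes. We find it by sorting.

By validity, an arc entering an old component starts at an old component or a terminal. Run Dijkstra's algorithm from each terminal through the old components. For every non-old component reached, add a *shortcut* from that terminal, representing a highest-gain path. Then remove the old components, all loops, and all arcs with $\gamma_y<2^{-W}$. Among parallel arcs keep one of highest gain. Call the result $H$.

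The last arc of a surviving shortcut has $\gamma_y\ge2^{-W}$. So the shortcut ends at a terminal or at a component meeting the band. Hence $H$ has $O(m/K)$ shortcuts.

To transfer the flow to $H$, make it acyclic by (T2). Process the old components in topological order, splitting their flow according to the terminal it came from. Flow which passes through is put on the corresponding arc of $H$, which is tight. Flow which ends in an old component stays at its terminal. This does not increase $X$. The whole construction takes $\tilde O(Km)$ time.

**Restoring old components.** Suppose we have a new exact pair in $H$ whose excesses have worth at least 1. Suppose also that no label has grown by a factor of $2^W$ or more relative to another. Then all removed shortcuts, and all removed arcs between non-old components, are still valid.

Give each old component the label $\min y(z)/\gamma(P)$, taken over the paths $P$ which reach it from a terminal $z$ through old components. The special arcs ensure that such a path exists. The resulting labeling is valid. An old component's label grows by at least the smallest growth factor of a terminal.

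Expand the flow on shortcuts along their paths, which are tight. Finally send worth $\Theta(1/m)$ to each old component along its minimising path, at most $1/2$ in total.

Theorem 2 returns only a fitting pair. The following theorem, proven in Section 5, closes this gap.

**Theorem 3.** *The pair obtained by applying Theorem 2 to $H$ can be turned into an exact pair in $m^{o(1)}(m^{3/2}\ell+\Psi)$ time. The labels change by factors $1\pm2\kappa$, and the excesses change by negligible worth.*

**Procedure** STAGE performs the following operations.

1. Choose $\theta$ and build $H$.
2. Raise the labels in $H$ by Theorem 2.
3. Make the pair exact by Theorem 3.
4. Restore the old components.
5. Record the pair and contract the heavy arcs.

**Proof of Theorem 1.** Each stage adds $\Omega(W)$ to the age of $t$. The special arcs ensure that no age is more than $\Lambda$ below that of $t$. After $O(m\ell/W)=O(K^3)$ stages, Lemma 5 therefore shows that every component other than the sink has zero supply. The zero flow and the current labels then form an optimal pair. Applying Lemma 4 to the stages in reverse order solves $G$.

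We bound the sum of $\Psi$ over all stages. An isolated node of $H$ other than the sink keeps its excess, so it has $g=O(\log m)$. An isolated sink contributes at most $W$. The rest of $\Psi$ is the sum of $g(v)+g(w)$ over the arcs $(v,w)$ of $H$.

There are $O(m/K)$ arcs with one end at a terminal and the other at a terminal or a component meeting the band. Each contributes at most $2W$ per stage. Their total contribution is $O(K^3\cdot Wm/K)=O(m^2\ell/K)$.

Every other arc of $H$ is an arc of $G$ with an end outside the terminals. That end has age between $-O(\ell)$ and $2A$. Since $2^{-W}\le\gamma_y\le1$, the age of each end lies throughout the stage in an interval of length $O(A)$ which depends only on the arc. Ages never decrease, apart from negligible terms. So this arc contributes $O(A)$ over all stages together. Thus
$$\sum\Psi=O(mA+m^2\ell/K)+\tilde O(K^3m)=O(m^{15/8}\ell).$$

Outside line 2, $X$ increases only negligibly. Summing property 2 of Theorem 2 shows that $\sum J$ and all values of $X$ are $\tilde O(m^{15/8}\ell)$. In particular $X\le m^5$, so line 5 restores the conditions required between stages. The total time is
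$$m^{o(1)}\Big(\sum J+\sum\Psi+K^3\big(Km+m^{3/2}\ell\big)\Big)=m^{15/8+o(1)}\ell .\qquad∎$$

## 5 Cycles whose gain is very close to one

This section proves Theorem 3. We first give an exact algorithm for ordinary flows whose running time depends on the number of scales among the costs of cycles. Cycles may use arcs in either direction. A *chain* is a sequence of cycles with non-zero costs, each at most half of the previous one in absolute value.

**Lemma 6.** *Consider an uncapacitated minimum-cost flow problem of size $O(m)$ with real costs and integer supplies, in which no proper non-empty set of nodes has total supply zero. Let $z^*$ be an integer optimal flow and let $r^*\le1$ be the optimal reduced costs. Suppose we are given integers $U_e\ge\max\{2,z^*(e)\}$. Suppose we are also given $\tau\le1/2$ and $C$ such that every chain within the arcs with $r^*\le\tau$ has length at most $C$. Then an optimal flow and optimal potentials can be found in time*
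$$m^{o(1)}\Big(m\big(C+\log(1/\tau)\big)+\sum_e\log U_e\Big).$$

*Proof.* We use proximity arguments in the manner of Tardos [14], at many scales simultaneously. Let $q=\Theta(m)$ bound the numbers of nodes and arcs. Put $P=26q^3$, $U_0=P^3\max_e U_e$ and $U(j,k)=U_0P^{k-5j}$.

Each arc has a bound $S_e\ge r^*(e)$, initially 1, and a *class*. Its initial class is the largest $j$ with $U_0P^{-2j-3}\ge U_e$, and it becomes *live* in round $3j$. A live arc of class $j$ in round $k$ satisfies $z^*(e)\le U(j,k)$. It becomes *dead* when this bound is below 1, and *finished* when $S_e=0$.

Round $k$ processes, simultaneously, the non-empty classes $j\le k/3$. For such a class put $\xi=U(j+1,k)$. All arcs of larger class have $z^*\le\xi$. For arcs not yet live, this follows from the choice of the initial class.

*Processing class $j$.* Build a spanning forest greedily, first from the finished arcs and then from the live arcs in increasing order of class. Reduce the costs so that they vanish on this forest. Let $\lambda$ be the largest absolute value of such a cost in class $j$. It is the absolute cost of a cycle of finished arcs and live arcs of class at most $j$. Let $\zeta$ be the maximum of $\lambda/P^5$ and the bounds $S_e$ of the live arcs of smaller class.

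Form a minor by contracting the finished arcs and the live arcs of smaller class, and keeping only the arcs of class $j$. Modify its data as follows.

* Add to the supplies those of a flow of $3q\xi$ on every arc. Round them down to multiples of $\xi$, except at one node of each connected component, which takes the balance.
* Increase each cost by an amount between $2q\zeta$ and $(2q+2)\zeta$, to a multiple of $\zeta$.

In units of $\xi$ and $\zeta$, the data are integers bounded by poly.

The omitted arcs and the rounding disturb the supplies by at most $3q\xi$. Correcting this along a spanning forest shows that the minor has a feasible flow $\tilde z$ with $z^*\le\tilde z\le z^*+6q\xi$. The optimal potentials vary by at most $q\zeta$ inside a contracted node. So the minor has reduced costs $\tilde r$ with $r^*\le\tilde r\le r^*+6q\zeta$. Hence
$$\text{every arc has }\ \tilde z\le6q\xi\ \text{ or }\ \tilde r\le6q\zeta.\tag{2}$$

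Compute an optimal flow $\hat z$ and optimal reduced costs $\hat r$ of the minor by (T1). Form the digraph $Y$ consisting of the arcs with $\hat r\le6q^2\zeta$ and the reverses of the arcs with $\hat z\ge13q^2\xi$. We claim that *if $e$ lies on a directed cycle of $Y$ then $r^*(e)\le P\zeta$, and otherwise $z^*(e)\le P\xi$.*

First we show that an arc with $\hat z\ge13q^2\xi$ has $\tilde r\le6q^2\zeta$. This follows from (2) if its value of $\tilde z$ exceeds $6q\xi$. Otherwise decompose $\hat z-\tilde z$ conformally into at most $q$ cycles. Some cycle uses the arc forwards and carries more than $6q\xi$. Its forward arcs have $\hat r=0$, so its cost is at most 0. Its backward arcs have $\tilde r\le6q\zeta$ by (2). The bound follows.

Now a directed cycle of $Y$ has cost at most $6q^3\zeta$, and its reversed arcs have $\tilde r\le6q^2\zeta$. So its forward arcs have $\tilde r\le12q^3\zeta$. This is the first half of the claim.

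If $e$ lies on no directed cycle of $Y$, then $\hat z(e)<13q^2\xi$. Suppose that $\tilde z(e)>P\xi$. Then some cycle in the decomposition of $\tilde z-\hat z$ uses $e$ forwards and carries more than $13q^2\xi$. Its backward arcs are reversed in $Y$ and have $\hat r=0$. By (2), its cost is at most $6q^2\zeta$, so its forward arcs are in $Y$ too. This contradiction proves the claim.

In the first case we put $S_e=P\zeta$. In the second we move $e$ to class $j+1$, which is correct because $P\xi=U(j+1,k+1)$. If $\zeta=0$, all costs in the class are zero. One scaled instance then serves for every positive $\zeta$, so the claim holds in this case as well.

*Counting rounds.* Let $S(j,k)$ be the largest bound of a live arc of class at most $j$ in round $k$, or 0 if there is none. Let $\lambda(j,k)$ be the value of $\lambda$ for class $j$, or 0 if the class is empty. For $k\ge3j$ we have $\lambda(j,k)\le qS(j,k)$ and
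$$S(j,k+1)\le\max\{P\,S(j-1,k),\ \lambda(j,k)/P^4\}.$$
Bounds above 1 are replaced by 1. Let $I=C+\lceil\log(1/\tau)\rceil+1$. We show that $S(j,k)=0$ for $k\ge3j+I$.

Otherwise follow the larger term of the recurrence backwards to some pair $(j',3j')$. Reading forwards from the value 1, we obtain a sequence of positive upper bounds on $S$. It has $a=j-j'$ *shifts*, each multiplying the bound by $P$. It has at least $2a+I$ *cycle steps*. Each of these replaces the bound by $\lambda/P^4$, and so divides it by at least $P^3$.

Call a cycle step a *record* if its result is at most $1/P$ times the minimum so far. Consider the quantity $\log_P(\text{current bound}/\text{minimum so far})$. A shift raises it by 1, no cycle step raises it, and a cycle step which is not a record lowers it by at least 2. So the quantity never exceeds $a$, and there are at least $a+I$ records. After $a+\lceil\log(1/\tau)\rceil$ records, all bounds are at most $\tau$. The later records give a chain of length greater than $C$ within the arcs with $r^*\le\tau$, which is a contradiction.

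A live arc of class $j$ in round $k$ therefore has $k<3j+I$ and $U(j,k)\ge1$. These give $k<\frac32\log_PU_0+\frac52I$. So arc $e$ is live for $O(I+\log U_e)$ rounds. We keep the finished arcs contracted in a union-find structure storing potentials and supplies. A round then takes $m^{o(1)}$ time per live arc.

*Finishing.* In the end the finished arcs have $r^*=0$ and contain the support of $z^*$. This support connects all nodes, so the finished arcs determine the optimal potentials. Any feasible flow on them is optimal. We find one, under the capacities $U_e$, by bit scaling [15]. Each phase is a maximum flow problem of value $O(m)$, solved by (T1). Arc $e$ is present in $O(\log U_e)$ phases. ∎

**Proof of Theorem 3.** Keep the arcs of $H$ with $\gamma_y\ge1-5\kappa$, and give them costs $-\ln\gamma_y$. For each node $v$ choose
$$y^-(v)\in[1-2\kappa,\,1-\kappa]\,y(v),\qquad y^+(v)\in[1+\kappa,\,1+2\kappa]\,y(v),$$
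each an $O(\log m)$-bit integer times a power of 2. Add a root of label 1, an arc from it to $v$ with gain $1/y^+(v)$, and an arc back with gain $y^-(v)$. Their costs $-\ln\gamma_y$ are $\Theta(\kappa)$.

As supplies take those of the ordinary flow formed by the worths of $x$. If there are $N$ non-root nodes, round each of their supplies to a multiple of $\rho$ and add $\rho/(N+1)$. The root takes the balance. In units of $\rho/(N+1)$, the supplies satisfy the hypothesis of Lemma 6.

The optimal cost is at most $\mathrm{poly}\cdot\rho$, so the root arcs carry negligible flow. From an optimal flow $z$ and potentials $p$, zero at the root, put $x'(v,w)=z(v,w)/y(v)$ and $y'=ye^{p}$. Then $y^-\le y'\le y^+$, so the arcs left out remain valid. The pair is exact, and the excesses have changed negligibly. It remains to provide $U_e$, $\tau$ and $C$.

*Flow bounds.* The supply of a node $v$ is at most $\mathrm{poly}\cdot2^{g(v)}$ in absolute value. For $v\ne t$ this follows from the conditions kept between stages. For $t$ it follows from the balance of supplies and property 1 of Theorem 2.

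The labels were valid when the stage began, so every kept arc $(v,w)$ has $g(v)\le g(w)+O(\kappa)$. Any node which reaches $v$ by kept arcs therefore has $g\le g(v)+1$. For an acyclic $z^*$ we may thus take $U_{(v,w)}=\mathrm{poly}\cdot2^{g(v)}$, and $U_e=\mathrm{poly}$ on root arcs. This gives $\sum_e\log U_e=\tilde O(m)+O(\Psi)$.

*Chains.* Extend $y'$ to a valid labeling of $G$ as in Section 4. Consider the undirected graph formed by the arcs of $G$ and the root arcs whose reduced cost $-\ln\gamma_{y'}$ is at most $\tau$. A cycle of our ordinary problem within the arcs with $r^*\le\tau$ expands to a closed walk in this graph, of length at most poly and with the same cost.

The gain of a cycle with $O(\sqrt m)$ edges is a power of 2 times a ratio of integers bounded by $B^{O(\sqrt m)}$. It is either 1 or differs from 1 by at least $B^{-O(\sqrt m)}$. So for a suitable $\tau=2^{-\Theta(\sqrt m\,\ell)}$, every such cycle in our graph has cost zero.

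We now grow balls, as in [16]. Around any remaining node there is a ball of radius at most $\sqrt m$ whose next layer has at most $O(\log m/\sqrt m)$ times as many nodes as the ball. Make the remaining edges which meet the ball into a *piece*, delete the ball, and repeat. The fundamental cycles of a breadth-first tree of a piece are short. So the costs in piece $i$ are differences of a potential $\phi_i$.

Let $\phi(v)$ be the potential of $v$ in the piece which deletes it. The cost of a closed walk is an integer combination of the numbers $\phi_i(v)-\phi(v)$, where $v$ is in the layer next to ball $i$. There are $d=\tilde O(\sqrt m)$ such numbers, and the coefficients are at most poly.

We finish with a form of Goemans's lemma (see [17]). In a chain of length $C$, all $2^C$ subsets have different total costs, and hence different sums of coefficient vectors. Thus $2^C\le(C\cdot\mathrm{poly})^d$, which gives $C=\tilde O(\sqrt m)$. Lemma 6 now yields the stated time.

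No logarithm needs to be evaluated. Costs and potentials are stored as gains and labels, and are added by multiplication. The costs to be rounded in Lemma 6 have the form $\ln(1+a)$ with $|a|=O(m\kappa)$. The number $a$ approximates them with relative error far below $P^{-5}$, which the margins of that proof absorb. ∎

## 6 Two subroutines for ordinary flows

**Proof of Lemma 1.** Cap all capacities at $D+1$. We grow a set of *open* nodes, starting from the given set. The *working graph* contains all arcs entering open nodes. For each closed non-root tail $v$ of such an arc it also contains a *probe*: a part, of capacity $\omega(v)$, of the cost-0 root arc of $v$.

Let OPT be the true optimum. Let the *relaxed problem* be the problem on the working graph in which the probes of closed nodes are uncapacitated. Its optimum is at most OPT, because each path of an optimal flow can be restarted at its last closed node.

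We run an interior-point method with the barrier used in [13]. Let $\nu$ be a sufficiently small inverse polynomial and let $\alpha=1/\log(1/\nu)$. An arc of capacity $u$ has two slacks, $f+\nu$ and $u-f+\nu$. Let $\Theta$ be the sum of $\sigma^{-\alpha}$ over all slacks $\sigma$. For a large constant $a$, put
$$\Phi=\frac{c\cdot f-\mathrm{OPT}}{\mu}-a\cdot(\text{flow on the probes of opened nodes})+\Theta .$$
The unknown constant OPT does not affect the gradient. Since $f$ violates its bounds by at most $\nu$, we have $c\cdot f\ge\mathrm{OPT}-\mathrm{poly}\cdot\nu$. We keep $\mu$ above this error, so $\Theta\le\Phi+O(D+1)$. Initially all demands are served directly by the root and $\mu$ is a large polynomial. So initially $\Phi=O(1+V_0)$.

Apply (T4) to the gradient of $\Phi$. The length of an arc is the sum of $\sigma^{-1-\alpha}$ over its two slacks. Take $q=\alpha/10$, and let $\epsilon$ be a small constant multiple of $\chi$. Refresh an arc whenever it is reported. Slacks are then known within factors $1\pm O(\epsilon)$, and gradients within $O(\alpha\epsilon)l$. So each successful call lowers $\Phi$ by $m^{-o(1)}$.

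Open a node $v$ when the reported flow on its probe reaches $\omega(v)/4$. This inserts $O(\omega(v))$ arcs with zero flow, each adding $O(1)$ to $\Theta$. For large $a$, opening $v$ therefore lowers $\Phi$ by at least $\omega(v)$. The probes of closed nodes stay at most half full.

When a call returns a certificate, apply it to $\Delta=f^\circ-f$, where $f^\circ$ is optimal for the relaxed problem. This gives $\nabla\Phi\cdot\Delta+\frac\alpha2\|l\Delta\|_1\ge0$. A slack moving from $\sigma$ to $\sigma^\circ$ contributes at most $\frac32\alpha\sigma^{-\alpha}(1-\sigma^\circ/\sigma)^+$ to the left side. Only the upper slacks of closed probes can have $\sigma^\circ<0$. These have $\sigma\ge1/2$, and their negative parts total at most $D$. Hence
$$\frac{c\cdot f-c\cdot f^\circ}{\mu}\le2\alpha\Theta+O(D+1).\tag{3}$$
We then halve $\mu$, which raises $\Phi$ by at most the right side of (3).

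There are $O(1/\alpha)$ halvings. So $\Phi$, and the sum of all its increases, are $O(V_0+(D+1)\log m)$. This bounds the opened volume and, up to a factor $m^{o(1)}$, the number of calls. It also bounds $\Theta$, so the lengths have quasi-polynomial range. We pad small graphs to $2^{\sqrt{\log m}}$ edges so that (T4) applies.

Stop at a certificate with $\mu$ a sufficiently small inverse polynomial. By (3), the optima of the working graph with and without the relaxation differ by less than $\rho$. Both are multiples of $\rho$, so they are equal.

Use (T1) and (T2) to find an acyclic optimal flow of the working graph, and optimal potentials $p$ of the relaxed problem. Closed nodes have $p\le0$, and nodes reached by flow have $p\ge0$. Since costs are non-negative, $\max\{p,0\}$, extended by zero, is optimal for the whole network. ∎

**Proof of Lemma 2.** Treating the scales in separate layers is in the spirit of Vavasis and Ye [18]. Scale the costs so that $\Gamma=1$. Contract the strong components of the arcs with $r=0$, since flow can afterwards be routed inside them at no cost. Let $Q$ be a large polynomial in $m$ and let $h=Q^2$.

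*Making all products comparable.* Let $H_j$ consist of the arcs with $r\le h^{-j}$ and the reverses of the arcs with $z\ge h^j$. If a reverse arc is in $H_j$, then so is the arc itself. The *level* of an arc or reverse arc is the largest $j$ for which it lies on a directed cycle of $H_j$. All levels are found by (T3).

After contracting the strong components of $H_{j+1}$, the arcs and reverse arcs of level $j$ form strongly connected graphs. Using in-trees and out-trees, give these graphs circulations with values between 1 and $O(m)$. Multiply the values by $h^j/Q$.

Add all these circulations to $z$, and restore conservation along a spanning tree of original arcs of maximum level. The correction on a tree arc of level $j$ is $O(m^2h^{j-1}/Q)$. A reverse arc removes only an $O(m/Q)$ fraction of the old flow. So an arc of level $j$ now has $z\ge h^j/(2Q)$, and the cost has grown by $O(m^2/Q)$.

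Next order the nodes so that, for every $j$, the strong components of $H_j$ are intervals and the arcs of $H_j$ between components go forwards. Between consecutive nodes let the potential drop by $h^{-i}/Q$, where $i$ is the least index for which $H_i$ separates them.

Consider an arc whose ends are first separated in $H_i$.

* If it belongs to $H_i$, its level is $i-1$ and its old flow is below $h^i$. Its reduced cost grows by an amount between $h^{-i}/Q$ and $O(mh^{-i}/Q)$.
* Otherwise its reduced cost changes by an $O(m/Q)$ fraction. Before the change it exceeded $h^{-j-1}$, where $j$ is its level. The same holds for loops.

So an arc of level $j$ now has $r\ge h^{-j-1}/Q$. Circulations are orthogonal to potential differences, so the two changes of $z\cdot r$ add. We obtain $z\cdot r\le1.01$, and $z(e)r(e)\ge1/P$ for all arcs, where $P=2hQ^2$.

*Improving the flow.* An optimal flow $z^*$ has $z^*\cdot r\le z\cdot r$, so $z^*\le2Pz$. Decompose $z^*-z$ conformally into at most $s$ cycles. Let $M$ be a polynomial much larger than $P$. Let $d_j$ be the sum of the cycles whose smallest value of $z$ lies in $[M^j,M^{j+1})$. Then $d_j$ vanishes on arcs with $z<M^j$, and
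$$d_j\ge-z,\qquad |d_j|\le2sPM^{j+1}.\tag{4}$$

For each $j$, delete the arcs with $z<M^j$ and contract those with $z\ge M^{j+2}$. In this minor, minimise the cost of a circulation subject to (4). Each arc occurs in two minors. After scaling, the bounds lie between 1 and poly and the costs are at most 2. So rounding and (T1) give a feasible solution with any inverse-polynomial additive error.

Lift the solutions along a spanning tree of maximum $z$. The contracted arcs have $r\le2M^{-j-2}$. So ignoring them changes the cost of $d_j$, or of a lifted solution, by only $O(m^3P/M)$. All lifts together change a contracted arc by at most its flow.

Adding one quarter of the sum of the lifted solutions therefore keeps $z\ge0$. It removes one quarter of the difference between the cost of $z$ and the optimum, up to an error of $0.01$.

*Improving the potentials.* This is the same argument with cuts in place of cycles. Optimal reduced costs satisfy $r^*\le2Pr$. The difference $r^*-r$ decomposes conformally into the level cuts of its potential. Group these cuts by their smallest value of $r$. The group sums satisfy (4) with $r$ in place of $z$.

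In minor $j$, contract the arcs with $r<M^j$ and delete those with $r\ge M^{j+2}$. Minimise $z\cdot d$ over potential differences $d$ obeying these bounds. This is the dual of a minimum-cost flow problem. Set one potential to zero in each connected component. A deleted arc then changes by $O(m^2PM^{j+1})$, which is insignificant both for its reduced cost and for the objective. Add one quarter of the sum of these potentials, accumulated along the tree of contractions.

The product $z\cdot r$ is the sum of the primal and dual distances from the optimal value. It is now at most $\frac34\cdot1.01+0.02<0.9$. ∎

**Remark 1.** Take all scales in Lemma 2 to be powers of 2. In our applications a directed cycle has cost zero or at least $2^{-\mathrm{poly}}$, and flows are at most $2^{\mathrm{poly}}$. So the levels are bounded by poly. Every update in Section 3 therefore multiplies a label by a number of polynomial length, adds such a number to the worth of a flow, or deletes a flow. All numbers keep polynomial length. Each rounding operation can be done with $O(\log m)$ comparisons per binary digit produced, within the stated time bounds.

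## 7 Further questions

The exponent $15/8$ balances the growth of labels, $m^2\ell/K$, against $K^3$ applications of Theorem 3. Can the shortcuts and the exact labels be updated from stage to stage, instead of being recomputed?

Minimum-cost flows can now be computed in randomised near-linear time [19]. Can the factor $m^{o(1)}$ in Theorem 1 be made polylogarithmic?

Lemma 5 and the bound on chains both depend on $B$. Is there a strongly polynomial algorithm for maximum generalised flows with a subquadratic bound?
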